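\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm I}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Noise-adapted rectangular spikes]{Noise-Adapted Rectangular Spikes:\\ The Optimal Accuracy of Subspace Local Laws and Outlier Values}
\author{Claude}
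\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The outliers of a spiked $n\times m$ matrix obey the classical formulas when the noise resolvent, compressed to the signal directions, is close to the scalars prescribed by the limiting noise law. For $r$ random directions the error in this subspace local law is roughly $\sqrt{r/n}$. We ask how small it can be made by choosing the directions after looking at the noise.

Take i.i.d.\ noise with all moments finite, $m=n/c+O(1)$ with $0<c<1$, and a rank $r=o(n)$ that grows at least like a power of $n$. We show that the smallest error on a fixed interval $I$ above the spectrum is almost surely $\exp(-(C_I+o(1))(n/r)^{1/3})$, where $C_I$ is an explicit elliptic integral. If only the outlier values are required to be correct, for all signals carried by the chosen directions, the constant becomes $2^{1/3}C_I$. It is attained by directions whose singular-vector overlaps are not the classical ones. The first result is a case of a deterministic theorem for rigid one-interval spectra with power-law edges, in which the constant involves the first zero of a Bessel function.
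\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The problem}
Imagine that you may inspect a noise matrix before deciding where to plant a signal in it. You must choose $r$ directions on each side, and you want the outliers to follow the classical finite-rank formulas as closely as possible. How well can you do? Could a good enough choice keep those formulas valid when $r$ is proportional to the dimension?

The question comes from Shmalo's study~\cite{Shmalo} of the model
\[
 X+U\Theta V^*\in\F^{n\times m},\qquad \F\in\{\R,\C\},
\]
where $U$ and $V$ have $r$ orthonormal columns. There the outlier values and singular subspaces of a bounded signal are deduced from a \emph{subspace local law}: the linearized resolvent of $X$, compressed to the columns of $U$ and $V$, is close in operator norm to a prescribed scalar on each side. The deduction needs neither a bound on $r$ nor independence of signal and noise. Both restrictions appear only when the law is verified in examples, with error at most about $\sqrt{r/n}$ plus lower-dimensional terms. This leaves open how much rank and accuracy the hypothesis itself can accommodate.

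A parameter count suggests an answer. Accuracy $e^{-N}$ amounts to matching a number of moments proportional to $N$, and each direction has about $n/r$ singular values to match them with. One therefore expects $\log(1/\text{error})$ to be of order $n/r$. The true order for Marchenko--Pastur noise is $(n/r)^{1/3}$. Every unit vector in the signal space must put weight within distance of order $N^{-2}$ of the spectral edge, and only about $nN^{-3}$ singular values lie there. We prove that this is the only obstruction, including the constant in the exponent.

\subsection{What is new}
There are three contributions.

\paragraph{1. The optimal subspace law.}
Theorem~\ref{thm:law} gives the logarithm of the smallest error up to a factor $1+o(1)$. It applies when $r\to\infty$, $r=o(n)$, and the squared singular values are close to the quantiles of a one-interval law with power-law edges. Under the hypotheses of Theorem~\ref{thm:iid} on i.i.d.\ noise, rank and optimal error are related by
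\[
 r\sim C_I^3\,\frac{n}{\log^3(1/\eps)}.
\]
For random directions the corresponding rank is of order $\eps^2n$.

\paragraph{2. Values cost half as much.}
For Marchenko--Pastur noise we also solve the problem in which only the outlier values must be right (Theorem~\ref{thm:values}). A given accuracy is then available at asymptotically twice the rank. The frames we construct violate the subspace law at order one and have different overlaps. Thus, for signals that depend on the noise, even extremely accurate outlier values do not certify the singular-vector formulas.

\paragraph{3. Packing quadrature rules into a spectrum.}
The constructions rest on Theorem~\ref{thm:packing}, which finds many disjoint positive quadrature rules of asymptotically maximal degree inside a given spectrum. The difficulty is that the rules must share out essentially all the eigenvalues nearest the edge. Their first nodes therefore range over a whole interval, and the later nodes that these force must not compete for the same eigenvalues. An inequality for a one-parameter family of Bessel-type nodes, \eqref{eq:capacity}, shows that there is always room.

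\subsection{Relation with the literature}
The fixed-rank rectangular formulas are due to Benaych-Georges and Nadakuditi~\cite{BGN}. Huang~\cite{Huang} treated Hermitian perturbations of rank $o(n)$, and \cite{Shmalo} is the direct predecessor of this paper. Isotropic and anisotropic local laws~\cite{BEKYY,KY}, and recent local laws for arbitrarily deformed Wigner matrices~\cite{CEH}, concern directions or deformations fixed independently of the noise. They give no lower bound for adapted frames, and their errors are polynomial in $n$. We know of no earlier work on the optimization considered here.

Subspaces on which operators compress to scalars are studied in quantum error correction. Choi, Kribs and \.Zyczkowski~\cite{CKZ} describe the possible scalars for one Hermitian matrix. Knill, Laflamme and Viola~\cite{KLV} handle several operators through Tverberg's theorem. In our setting their method gives $q$ disjointly supported measures that share about $n/q$ moments, in line with the parameter count above. It does not control what the common moments are. The subspace law prescribes them, and this changes the exponent.

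Scarcity of mass near an endpoint also governs the number of nodes in equal-weight quadrature, from Bernstein and Kuijlaars to Gilboa and Peled; see \cite{GP} and its references. There the weights are fixed and the nodes are free. Positive rules on given nodes are known to exist when the mesh is below a sufficiently small multiple of the reciprocal degree; see Mhaskar~\cite{Mhaskar}. That hypothesis loses a constant factor in the degree, and this factor is what we need to determine.

\subsection{Where the arguments come from}
The determinant and inertia identities are the usual ones for spiked models~\cite{BGN,Huang,Shmalo}. The dimension count in Section~\ref{sec:obstruction} is the one behind \cite{CKZ}, and building a scalar compression from disjointly supported measures is the idea of \cite{KLV}. Transplanting polynomial quadrature by a conformal map is familiar in numerical analysis~\cite{HT}.

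Our test function is a perturbation of the extremizer in Logan's problem for the Hankel transform~\cite{GIT}. The quadrature in Lemma~\ref{lem:dini}(b) is a variant of the Bessel-node formula of Frappier and Olivier~\cite{FO}; see Littmann~\cite{Littmann} for related families with a parameter. We derive it by the classical Abel--Plana contour argument and claim no novelty for it. Away from the edges we use convex duality, as is standard for scattered nodes, with the weighted Bernstein inequality of Mastroianni and Totik~\cite{MT}. The only probabilistic inputs are rigidity~\cite{BEKYY} and the Marchenko--Pastur and Bai--Yin theorems~\cite{BS}.

\subsection{Organization}
Section~\ref{sec:setup} defines the two optimal errors, and Section~\ref{sec:main} states the results. Section~\ref{sec:map} converts resolvent estimates into statements about polynomials. The lower bound on the error is proved in Section~\ref{sec:obstruction}, and the frames are constructed in Section~\ref{sec:packing}. Section~\ref{sec:MP} treats Marchenko--Pastur noise. The Bessel computations are in the appendix.

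\section{Setup and hypotheses}\label{sec:setup}

\subsection{The two optimal errors}
Let $X=X_n\in\F^{n\times m}$ with $n/m\to c\in(0,1)$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $XX^*$. The matrices are deterministic except in Theorem~\ref{thm:iid}, and $n$ may run along a subsequence. For a finite measure $\nu$ put
\[
 S_\nu(w):=\int\frac{\nu(\mathrm dx)}{w-x}.
\]
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ with right endpoint $b^2$. Following \cite{Shmalo}, for $z>b$ set
\[
 \phi(z):=zS_\mu(z^2),\qquad \widetilde\phi(z):=c\phi(z)+\frac{1-c}{z},\qquad d:=\phi\widetilde\phi.
\]
The function $d$ is strictly decreasing, and the outlier map $\rho$ is defined by $d(\rho(\theta))=\theta^{-2}$.

Fix $I=[z_1,z_2]$ with $b<z_1<z_2$, and write $K=[w_1,w_2]:=[z_1^2,z_2^2]$. Our hypotheses will ensure $\norm X<z_1$ for large $n$. A pair of \emph{frames} consists of matrices $U\in\F^{n\times r}$ and $V\in\F^{m\times r}$ with orthonormal columns. The compressed resolvent is
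\[
 \G(z):=\begin{pmatrix}
 zU^*(z^2-XX^*)^{-1}U&U^*(z^2-XX^*)^{-1}XV\\
 V^*X^*(z^2-XX^*)^{-1}U&zV^*(z^2-X^*X)^{-1}V
 \end{pmatrix},
\]
and its target is $\M(z):=\operatorname{diag}(\phi(z)\Id_r,\widetilde\phi(z)\Id_r)$. The best error in the real subspace local law is
\[
 \eps_n(r):=\min_{U,V}\ \max_{z\in I}\ \norm{\G(z)-\M(z)}.
\]
The best error in the outlier values, uniformly over the signals carried by the frames, is
\[
 \delta_n(r):=\inf_{U,V}\ \sup_{\Gamma\in\F^{r\times r}}\ \max_{i:\ \sigma_i(\Gamma)\in\rho^{-1}(I)}
 \bigl|\sigma_i(X+U\Gamma V^*)-\rho(\sigma_i(\Gamma))\bigr|.
\]
Here $\sigma_i$ is the $i$th largest singular value, and an empty maximum is zero. Deleting columns shows that both errors are nondecreasing in $r$.

\subsection{Edges and rigidity}
Fix $\beta>0$ and $0<a_-<a_+$. A probability measure on $[a_-,a_+]$ is \emph{$\beta$-regular} if its density is $((x-a_-)(a_+-x))^\beta$ times a function that is continuous and positive on $[a_-,a_+]$. The Marchenko--Pastur law $\mathrm{MP}_c$ is $\frac12$-regular, with $a_\pm=(1\pm\sqrt c)^2$.

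\begin{assumption}[Rigidity at rank $r$]\label{ass}
The law $\mu$ is $\beta$-regular on $[a_-,a_+]$, so that $a_+=b^2$. The rank $r=r_n$ satisfies $r\to\infty$ and $r=o(n)$. With $\gamma_k\in[a_-,a_+]$ defined by $\mu([\gamma_k,a_+])=k/n$,
\[
 \max_{k\le n}|\lambda_k-\gamma_k|=o\bigl((r/n)^{1/(\beta+1)}\bigr).
\]
\end{assumption}

The scale $(r/n)^{1/(\beta+1)}$ is the width of the window that holds the top $r$ quantiles.

\subsection{The exponent}
Put $R(x):=(x-a_-)(x-a_+)(x-w_1)(x-w_2)$ and
\[
 \Omega:=\int_{a_+}^{w_1}\frac{\mathrm dx}{\sqrt{|R(x)|}},\qquad
 \Lambda_\pm:=\Omega\sqrt{|R'(a_\pm)|}.
\]
For $0<t<1$ define $\kappa_\pm(t)$ by $\mu([a_+-\kappa_+(t),a_+])=\mu([a_-,a_-+\kappa_-(t)])=t$. Let $j$ be the first positive zero of the Bessel function $J_\beta$, and set
\begin{equation}\label{eq:Psi}
 \Psi(t):=j\min\left\{\frac{\Lambda_+}{\sqrt{\kappa_+(t)}},\ \frac{\Lambda_-}{\sqrt{\kappa_-(t)}}\right\}.
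\end{equation}
As $t\downarrow0$, this is asymptotic to a positive multiple of $t^{-1/(2\beta+2)}$.

\section{Main results}\label{sec:main}

\subsection{The law forces sublinear rank}
We begin with an elementary statement that needs no regularity or rigidity.

\begin{proposition}\label{prop:sublinear}
Suppose that the empirical spectral measure of $XX^*$ converges weakly to $\mu$, that $\norm X\to b$, and that $\mu(\{b^2\})=0$. If $\eps_n(r_n)\to0$, then $r_n=o(n)$.
\end{proposition}

The absence of an atom follows from the edge condition $d(b+)<\infty$ of \cite{Shmalo}. Conversely, Haar frames satisfy the law whenever $r_n=o(n)$ \cite[Theorem~5.2]{Shmalo}.

\subsection{The optimal subspace law}

\begin{theorem}[Sharp exponent]\label{thm:law}
Under Assumption~\ref{ass},
\[
 \log\frac1{\eps_n(r)}=(1+o(1))\,\Psi(2r/n).
\]
\end{theorem}

\begin{remark}[Comparison with random frames]
For independent Haar frames, the upper right block of $\G(z)$ has mean squared Frobenius norm $r^2\norm{(z^2-XX^*)^{-1}X}_{\mathrm F}^2/(nm)$, which is of order $r^2/n$. Its mean squared operator norm is therefore at least a constant times $r/n$. The optimal error is smaller than every power of $r/n$.
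\end{remark}

\subsection{Optimal outlier values}

\begin{theorem}[Values without overlaps]\label{thm:values}
Under Assumption~\ref{ass} with $\mu=\mathrm{MP}_c$,
\[
 \log\frac1{\delta_n(r)}=(1+o(1))\,\Psi(r/n).
\]
This exponent is attained by frames with the following property. Let $u,v$ be their first columns, let $\theta\in\rho^{-1}(I)$, and let $\widehat u$ be the top left singular vector of $X+\theta uv^*$. Then
\begin{equation}\label{eq:overlap}
 |\langle u,\widehat u\rangle|^2\longrightarrow1-c/\theta^4.
\end{equation}
\end{theorem}

The classical left overlap is the smaller number $(1-c/\theta^4)/(1+c/\theta^2)$; see \cite[Proposition~8.1]{Shmalo}.

\subsection{Independent entries}
For $\mu=\mathrm{MP}_c$, so that $b=1+\sqrt c$, define
\begin{equation}\label{eq:CI}
 C_I:=\left(\frac{8\pi^2}{3b^2}\right)^{1/3}
 \int_{b^2}^{z_1^2}\sqrt{\frac{(z_1^2-b^2)(z_2^2-b^2)}{(x-a_-)(x-b^2)(z_1^2-x)(z_2^2-x)}}\dd x.
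\end{equation}

\begin{theorem}[The cube-root law]\label{thm:iid}
Let $(\xi_{ik})_{i,k\ge1}$ be i.i.d.\ in $\F$, centered and of variance one. Let $m=n/c+O(1)$ with $c\in(0,1)$, let $X=m^{-1/2}(\xi_{ik})_{i\le n,k\le m}$, and take $\mu=\mathrm{MP}_c$.
\begin{enumerate}
\item[(a)] If all moments of $\xi_{11}$ are finite and $n^{\alpha_0}\le r=o(n)$ for some $\alpha_0>0$, then almost surely
\[
 \eps_n(r)=e^{-(C_I+o(1))(n/r)^{1/3}},\qquad
 \delta_n(r)=e^{-(C_I+o(1))(2n/r)^{1/3}}.
\]
\item[(b)] If $\mathbb E|\xi_{11}|^4<\infty$, then almost surely
\[
 \lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\
 \Bigl|\alpha^{1/3}\log\frac1{\eps_n(\lfloor\alpha n\rfloor)}-C_I\Bigr|=0,
\]
and the same holds for $\delta_n$ with $2^{1/3}C_I$ in place of $C_I$. In particular, for every fixed $\alpha\in(0,1)$ both errors have a positive limit inferior at rank $\lfloor\alpha n\rfloor$.
\end{enumerate}
\end{theorem}

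The polynomial lower bound on $r$ in (a) is used only to verify Assumption~\ref{ass}. We do not treat bounded rank or the hard-edge case $c=1$.

\section{From resolvents to polynomials}\label{sec:map}

There is a coordinate in which a resolvent estimate on $K$ and a moment condition are equivalent, with no loss in the exponent. Define
\[
 \Omega_0:=\int_{a_-}^{a_+}\frac{\mathrm dx}{\sqrt{|R(x)|}},\qquad
 \vt(x):=\frac\pi{\Omega_0}\int_x^{a_+}\frac{\mathrm du}{\sqrt{|R(u)|}},\qquad
 L:=\frac{\pi\Omega}{\Omega_0}.
\]
The angle $\vt$ decreases from $\pi$ to $0$ on $[a_-,a_+]$. As $\kappa\downarrow0$,
\begin{equation}\label{eq:angle}
 \vt(a_+-\kappa)\sim\frac{2L\sqrt\kappa}{\Lambda_+},\qquad
 \pi-\vt(a_-+\kappa)\sim\frac{2L\sqrt\kappa}{\Lambda_-}.
\end{equation}

By the Schwarz--Christoffel formula, $\vt$ extends to a conformal map of the upper half-plane onto a rectangle. It sends $a_+,a_-,w_2,w_1$ to the vertices $0,\pi,\pi-\ii L,-\ii L$. The cosine maps this rectangle onto the upper half of the elliptic region
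\[
 E_L:=\{\cos\zeta:|\operatorname{Im}\zeta|<L\}.
\]
By reflection, $Y:=\cos\vt$ is a conformal map of $\overline\C\setminus K$ onto $E_L$, continuous up to each side of $K$. It is real and increasing on $(-\infty,w_1)$, with $Y(a_\pm)=\pm1$. In particular, $Y>Y(\infty)$ on that half-line.

Since $Y'>0$ on $[a_-,a_+]$, the image under $\vt$ of a $\beta$-regular measure has density $\sin^{2\beta+1}\vt$ times a continuous positive function on $[0,\pi]$.

\begin{lemma}[Two-way transfer]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\tau$ be a finite signed measure with compact support in $(-\infty,w_1)$. If $p$ is a polynomial of degree at most $N$ with $p(Y(\infty))=0$, then
\[
 \Bigl|\int p(Y)\dd\tau\Bigr|\le\frac{|K|}{\pi}\,e^{LN}\max_{[-1,1]}|p|\ \max_K|S_\tau|.
\]
\item[(b)] For $0<L'<L$ there are a constant $C$ and a neighborhood $K'$ of $K$ with the following property. If probability measures $\nu,\tau$ on $[a_-,a_+]$ give the same integrals to $Y,\dots,Y^N$, then $\sup_{K'}|S_\nu-S_\tau|\le Ce^{-L'N}$.
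\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f=p\circ Y$ is holomorphic off $K$ and vanishes at infinity. By Bernstein's inequality on $E_L$, it is bounded by $e^{LN}\max_{[-1,1]}|p|$. Collapsing Cauchy's formula onto $K$ gives
\[
 f(x)=\frac1{2\pi\ii}\int_K\frac{f(w+\ii0)-f(w-\ii0)}{w-x}\dd w.
\]
Integrate this against $\tau$.

(b) The set $Y^{-1}(\overline{E_{L'}})$ is compact in $\overline\C\setminus K$. Hence, for $w$ in a neighborhood of $K$, the functions $t\mapsto(w-Y^{-1}(t))^{-1}$ are holomorphic and uniformly bounded on $E_{L'}$. Their Chebyshev series, cut at degree $N$, approximate them on $[-1,1]$ within $Ce^{-L'N}$. The truncated series have the same integrals under $\nu$ and $\tau$.
\end{proof}

\section{The obstruction at the edge}\label{sec:obstruction}

A subspace of dimension $q$ contains a unit vector orthogonal to any $q-1$ given eigenvectors. The spectral measure of that vector misses an edge window, and we must measure how visible the omission is from $K$. The qualitative version is short.

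\begin{proof}[Proof of Proposition~\ref{prop:sublinear}]
In the range of an optimal $U$, choose a unit vector orthogonal to the top $r-1$ eigenvectors of $XX^*$. Its spectral measure $\nu_n$ is supported in $[0,\lambda_r]$, and $S_{\nu_n}\to S_\mu$ on $K$. By analytic continuation every weak limit point of $\nu_n$ is $\mu$, so $\liminf\lambda_r\ge b^2$. Therefore $\limsup r/n\le\mu([b^2-\kappa,b^2])$ for every $\kappa>0$. Let $\kappa\downarrow0$.
\end{proof}

From now on $\chi$ is a fixed real even function with $\chi(0)=1$ whose Fourier transform is smooth and supported in $[-1,1]$. It is entire, and $|\chi(y)|\le C_D(1+|y|)^{-D}e^{|\operatorname{Im}y|}$ for every $D$.

\begin{proposition}[The cost of a missing window]\label{prop:window}
Let $\tau_1,\tau_2$ be finite positive measures on $[a_-,a_+]$. Suppose that near $a_+$ they have densities asymptotic to positive multiples of $(a_+-x)^\beta$. Then, as $\kappa\downarrow0$,
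\[
 \max_K|S_\nu-S_\tau|\ge\exp\bigl(-(j+o(1))\Lambda_+/\sqrt\kappa\bigr),
\]
uniformly over convex combinations $\tau$ of $\tau_1,\tau_2$ and finite positive measures $\nu$ with compact support in $(-\infty,a_+-\kappa]$. The analogous statement at $a_-$ holds with $\Lambda_-$, for $\nu$ compactly supported in $[a_-+\kappa,w_1)$.
\end{proposition}

\begin{proof}
The function $g(y):=y^{-\beta}J_\beta(y)/(j^2-y^2)$ is even, entire of exponential type one, and $O(|y|^{-\beta-5/2})$ on the real line. It satisfies
\[
 \int_0^\infty(j^2-y^2)g(y)^2y^{2\beta+1}\dd y=0;
\]
see \cite[Theorem~3.1(ii)]{GIT} with $m=0$. Fix $y_*>j$ and put $g_\eta(y):=g(y)\chi(\eta y)$. By dominated convergence, for all small $\eta>0$,
\begin{equation}\label{eq:positive}
 \int_0^\infty(y_*^2-y^2)g_\eta(y)^2y^{2\beta+1}\dd y>0.
\end{equation}
Fix such an $\eta$, and let $T:=y_*/\vt(a_+-\kappa)$.

The Schwartz function $g_\eta$ has Fourier support in $[-1-\eta,1+\eta]$. By Poisson summation,
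\[
 Q(\cos\vt):=\sum_{l\in\mathbb Z}g_\eta\bigl(T(\vt+2\pi l)\bigr)
\]
defines a real polynomial $Q$ of degree at most $(1+\eta)T$. Uniformly on $[0,\pi]$, we have $Q(\cos\vt)=g_\eta(T\vt)+O(T^{-D})$ for every $D$. Set
\[
 p(t):=2T^2\bigl(t-\cos(y_*/T)\bigr)\,Q(t)^2\,\bigl(t-Y(\infty)\bigr).
\]
Then $p(Y)\le0$ on $(-\infty,a_+-\kappa]$, so $\int p(Y)\dd\nu\le0$.

Now substitute $\vt=y/T$. The factor $2T^2(\cos(y/T)-\cos(y_*/T))$ tends to $y_*^2-y^2$, and its modulus is at most $y_*^2+y^2$. By the rapid decay of $g_\eta$, the quantity $T^{2\beta+2}\int p(Y)\dd\tau_i$ tends to a positive multiple of \eqref{eq:positive}, for $i=1,2$. Lemma~\ref{lem:transfer}(a) therefore gives, for small $\kappa$,
\[
 C^{-1}T^{-2\beta-2}\le\int p(Y)\dd(\tau-\nu)\le CT^2e^{2L(1+\eta)T}\max_K|S_\nu-S_\tau|.
\]
By \eqref{eq:angle}, $2LT\sim y_*\Lambda_+/\sqrt\kappa$. Let $\eta\downarrow0$ and then $y_*\downarrow j$.

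At the lower edge, use $\pi-\vt$ as the angle and replace $t$ by $-t$ in every factor of $p$ except the last.
\end{proof}

The left and right frames compete for the same singular values, because the off-diagonal block of $\G$ must be small. This is the source of the factor two in Theorem~\ref{thm:law}.

\begin{proof}[Proof of Theorem~\ref{thm:law}: lower bound on the error]
Take optimal frames and form the $n\times2r$ matrix $Z:=(U\ \ XV)$. Let $\tau_1:=\mu$ and $\tau_2(\mathrm dx):=cx\,\mu(\mathrm dx)$. For $w=z^2\in K$,
\[
 Z^*(w-XX^*)^{-1}Z=\begin{pmatrix}\G_{11}/z&\G_{12}\\ \G_{21}&z\G_{22}-\Id_r\end{pmatrix},
 \qquad \frac{\phi(z)}z=S_{\tau_1}(w),\qquad z\widetilde\phi(z)-1=S_{\tau_2}(w).
\]
This matrix is thus within $C\eps_n(r)$ of $\operatorname{diag}(S_{\tau_1}\Id_r,S_{\tau_2}\Id_r)$.

Choose a unit vector $\xi=(\xi_1,\xi_2)\in\F^r\oplus\F^r$ such that $Z\xi$ is orthogonal to the top $2r-1$ eigenvectors of $XX^*$. The spectral measure $\nu$ of $Z\xi$ is supported in $[0,\lambda_{2r}]$, and
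\[
 \max_K|S_\nu-S_\tau|\le C\eps_n(r),\qquad \tau:=\norm{\xi_1}^2\tau_1+\norm{\xi_2}^2\tau_2.
\]
Assumption~\ref{ass} gives $a_+-\lambda_{2r}\sim\kappa_+(2r/n)$. By Proposition~\ref{prop:window},
\[
 \log(1/\eps_n(r))\le(j+o(1))\Lambda_+/\sqrt{\kappa_+(2r/n)}.
\]
Using the bottom $2r-1$ eigenvectors gives the same bound with $\Lambda_-$ and $\kappa_-$.
\end{proof}

\section{Optimal frames from disjoint quadrature rules}\label{sec:packing}

We now show that one eigenvalue in each edge window per vector is enough. The target measure is allowed to differ from $\mu$, which will be needed in Section~\ref{sec:MP}.

\begin{theorem}[Packing quadrature rules]\label{thm:packing}
Suppose that Assumption~\ref{ass} holds with $q=q_n$ in place of $r$. Let $\tau$ be any $\beta$-regular probability measure on $[a_-,a_+]$, and fix $s\in(0,1)$. For all large $n$ there are pairwise disjoint sets $\N_1,\dots,\N_q\subset\{k:a_-<\lambda_k<a_+\}$ and probability measures $\nu_i=\sum_{k\in\N_i}\nu_{ik}\delta_{\lambda_k}$ such that
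\[
 \int Y^l\dd\nu_i=\int Y^l\dd\tau\qquad\text{for all } i\le q\text{ and all integers }0\le l\le s^2\Psi(q/n)/L.
\]
\end{theorem}

We choose the nodes explicitly and obtain the weights by duality. Near an edge, each set $\N_i$ will imitate one member of the following family. The lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Dini nodes]\label{lem:dini}
For $h>0$, let $y_1(h)<y_2(h)<\cdots$ be the positive zeros of $yJ_{\beta+1}(y)-hJ_\beta(y)$.
\begin{enumerate}
\item[(a)] The functions $y_k$ are smooth and strictly increasing, with disjoint ranges, and $y_1$ maps $(0,\infty)$ onto $(0,j)$. For fixed $h$, $y_{k+1}(h)-y_k(h)\to\pi$. Moreover,
\begin{equation}\label{eq:capacity}
 y_k(h)^{2\beta+1}y_k'(h)\ \ge\ y_1(h)^{2\beta+1}y_1'(h)\qquad(k\ge1,\ h>0).
\end{equation}
\item[(b)] There are weights $\varpi_k(h)>0$ with the following property. Let $F$ be even, entire and real on $\R$, with $|F(y)|\le Ce^{2s|\operatorname{Im}y|}$ for some $s<1$. If $F(y)y^{2\beta+1}$ is integrable on $(0,\infty)$ and $F(y_k(h))\ge0$ for all $k$, then
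\[
 \sum_k\varpi_k(h)F(y_k(h))\le\int_0^\infty F(y)y^{2\beta+1}\dd y.
\]
\end{enumerate}
\end{lemma}

The rescaled eigenvalues near an edge have density proportional to $y^{2\beta+1}$. Thus \eqref{eq:capacity} says that, as $h$ varies, every later node sweeps over at least as many eigenvalues as the first.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Put $T:=s\Psi(q/n)/(2L)$ and $N:=\lfloor2sT\rfloor$, so that $N$ is the required degree. Then $T\to\infty$ and $nT^{-2\beta-2}\asymp q$.

\emph{Step 1: counting angles.}
Extend $\vt$ continuously by constants outside $[a_-,a_+]$, and write $\vt_k:=\vt(\lambda_k)$. The extension is $\frac12$-H\"older, so rigidity gives
\begin{equation}\label{eq:rigid-angle}
 \max_k|\vt_k-\vt(\gamma_k)|=o(1/T).
\end{equation}
Let $\mm$ be the measure on $(0,\infty)$ with $\mm((0,y))=(y/j)^{2\beta+2}$. As $t\downarrow0$, the mass $\mu\{\vt\le t\}$ is asymptotic to a multiple of $t^{2\beta+2}$. By \eqref{eq:Psi} and \eqref{eq:angle}, it reaches $q/n$ at a point $t\le(s+o(1))j/T$. With \eqref{eq:rigid-angle} and $q\to\infty$, this gives, for fixed $0<y<y'$,
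\begin{equation}\label{eq:supply}
 \liminf_{n\to\infty}\frac1q\,\#\{k:y<T\vt_k<y'\}\ge s^{-2\beta-2}\,\mm((y,y')).
\end{equation}
The same holds with $\pi-\vt_k$ in place of $\vt_k$.

Next fix $\eta\in(0,1]$ and $A\ge2$. Consider any interval of length $\eta/T$ inside
\[
 \mathcal B_A:=[A/T,\ \pi-A/T].
\]
Counting the points $\vt(\gamma_k)$ in its middle third shows that, for large $n$, it contains at least $C^{-1}\eta A^{2\beta+1}q$ of the angles $\vt_k$. Here $C$ does not depend on $\eta$, $A$ or the interval.

\emph{Step 2: distributing the nodes.}
Choose an integer $\ell$ with $\varrho:=(1-1/\ell)s^{-2\beta-2}>1$. An index $k=\ell k'$ with $a_-<\lambda_k<a_+$ is placed in $\N_i$, where $i\equiv k'\pmod q$. Any $\ell q$ consecutive indices with angles in $(0,\pi)$ then meet every $\N_i$. By Step~1:
\begin{enumerate}
\item[(P1)] For each $\eta\in(0,1]$ there is $A(\eta)\ge2$ such that, for large $n$, every interval of length $\eta/T$ in $\mathcal B_{A(\eta)}$ contains an angle from every $\N_i$.
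\end{enumerate}

The indices not divisible by $\ell$ are still free. They satisfy \eqref{eq:supply} with $\varrho$ in place of $s^{-2\beta-2}$. Since $\mm((0,j))=1$, there is a compact interval $H\subset(0,\infty)$ with $\varrho\,\mm(y_1(H))>1$.

Fix an integer $M$ and cut $H$ into $M$ open intervals $\Delta_1,\dots,\Delta_M$ of equal length. Divide $\{1,\dots,q\}$ into $M$ groups, the $l$th of size
\[
 q\,\frac{\mm(y_1(\Delta_l))}{\mm(y_1(H))}+O(1).
\]
The intervals $T^{-1}y_k(\Delta_l)$, for $k,l\le M$, are disjoint, and \eqref{eq:capacity} gives $\mm(y_k(\Delta_l))\ge\mm(y_1(\Delta_l))$. For large $n$, each of them therefore contains at least as many free angles as the $l$th group has members. Give each member of that group its own index from each of these $M$ intervals. Do the same with the mirror intervals at $\pi$, which are disjoint from the former ones for large $n$.

Letting $M=M_n\to\infty$ slowly enough, we obtain disjoint sets $\N_i$ with a second property:
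\begin{enumerate}
\item[(P2)] There are $h_1,\dots,h_q\in H$ such that, for each fixed $k$, the distances from $y_k(h_i)$ to $\{T\vt_l:l\in\N_i\}$ and to $\{T(\pi-\vt_l):l\in\N_i\}$ tend to zero uniformly in $i$.
\end{enumerate}

\emph{Step 3: a separating polynomial must concentrate at the edges.}
Let $W$ be the density on $[0,\pi]$ of the image of $\tau$ under $\vt$. Suppose that along a subsequence some $\N_i$, with $i=i_n$, carries no suitable measure. Then the moment vector of $\tau$ lies outside the convex hull of the moment vectors of the nodes. Separation gives a real even trigonometric polynomial $p=p_n$ of degree at most $N$ with
\begin{equation}\label{eq:separation}
 p(\vt_k)\ge0\quad(k\in\N_i),\qquad\int_0^\pi pW<0,\qquad\int_0^\pi|p|W=1.
\end{equation}
Its negative part satisfies $\int_0^\pi p_-W>\frac12$.

The even periodic extension of $W$ is comparable to $|\sin\vt|^{2\beta+1}$, so it is a doubling weight. For such weights, \cite[Theorem~4.1]{MT} states that $\int|p'|W\le CN\int|p|W$ for all trigonometric polynomials of degree at most $N$.

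Let $A\ge A(\eta)$ and $\vt\in\mathcal B_A$. By (P1),
\[
 p_-(\vt)\le\int_{|u-\vt|\le\eta/T}|p'(u)|\dd u,
\]
and $W(\vt)\le CW(u)$ on this range. Hence, for large $n$,
\begin{equation}\label{eq:far}
 \int_{\mathcal B_A}p_-W\le\frac{C\eta}T\int_0^\pi|p'|W\le C\eta,
\end{equation}
with $C$ independent of $\eta$ and $A$.

By the unweighted Bernstein inequality, $|p|$ is at least half its maximum on some interval of length $1/N$. That interval has $W$-mass at least $C^{-1}T^{-2\beta-2}$, so $\max|p|\le CT^{2\beta+2}$. The even entire functions
\[
 T^{-2\beta-2}p(y/T),\qquad T^{-2\beta-2}p(\pi-y/T)
\]
are therefore bounded by $Ce^{2s|\operatorname{Im}y|}$. Pass to a subsequence along which they converge locally uniformly, to $F^+$ and $F^-$, and along which $h_{i_n}\to h\in H$.

Let $W_+,W_->0$ be the limits of $W/\sin^{2\beta+1}\vt$ at $0$ and $\pi$. By Fatou's lemma, $F^\pm(y)y^{2\beta+1}$ is integrable on $(0,\infty)$. In \eqref{eq:separation} and \eqref{eq:far}, let $n\to\infty$, then $A\to\infty$, and then $\eta\downarrow0$. This gives
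\begin{equation}\label{eq:limit}
 \sum_\pm W_\pm\int_0^\infty F^\pm(y)y^{2\beta+1}\dd y\le0,\qquad
 \sum_\pm W_\pm\int_0^\infty (F^\pm)_-(y)y^{2\beta+1}\dd y\ge\frac12.
\end{equation}

\emph{Step 4: the limits have too many zeros.}
By (P2), $F^\pm(y_k(h))\ge0$ for every $k$. Lemma~\ref{lem:dini}(b) and the first inequality in \eqref{eq:limit} force $F^\pm(y_k(h))=0$ for every $k$. By the second inequality one of the two functions, say $F$, is not identically zero.

Apply (P1) with $\eta=\frac12$. For large $k$, the function $F$ is nonnegative at some point of $[y_k-1,y_k-\frac12]$ and at some point of $[y_k+\frac12,y_k+1]$. If the zero at $y_k$ is simple, then $F$ is negative just to one side of it and must vanish again. In either case $F$ has at least two zeros in $[y_k-1,y_k+1]$, counted with multiplicity.

These intervals are eventually disjoint, since $y_{k+1}-y_k\to\pi$. As $F$ is even, the number $\mathfrak n(t)$ of its zeros in $|y|\le t$ is at least $(4/\pi-o(1))t$. On the other hand, Jensen's formula and the growth bound give
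\[
 \int_1^t\frac{\mathfrak n(u)}u\dd u\le\frac{4s}\pi t+O(\log t).
\]
Since $s<1$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}: upper bound on the error]
Apply Theorem~\ref{thm:packing} with $q=2r$ and $\tau=\mu$. Let $e_k,f_k$ be orthonormal left and right singular vectors of $X$ belonging to $\sqrt{\lambda_k}$. Since $m-n\ge r$ for large $n$, there are orthonormal vectors $f_1^0,\dots,f_r^0\in\ker X$. Define
\begin{equation}\label{eq:frames}
 u_i:=\sum_{k\in\N_i}\sqrt{\nu_{ik}}\,e_k,\qquad
 v_i:=\sqrt c\sum_{k\in\N_{r+i}}\sqrt{\nu_{r+i,k}}\,f_k+\sqrt{1-c}\,f_i^0 .
\end{equation}
Because the sets $\N_i$ are disjoint, these vectors form frames and $\G(z)$ is exactly diagonal. Its entries are
\[
 zS_{\nu_i}(z^2)\qquad\text{and}\qquad czS_{\nu_{r+i}}(z^2)+\frac{1-c}z.
\]
Lemma~\ref{lem:transfer}(b) gives $\eps_n(r)\le C\exp(-s^2(L'/L)\Psi(2r/n))$ for large $n$. Let $s\uparrow1$ and $L'\uparrow L$.
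\end{proof}

\section{The Marchenko--Pastur model}\label{sec:MP}

\subsection{The explicit constant}
Now $\beta=\frac12$ and $j=\pi$. The density of $\mu$ is $\sqrt{(a_+-x)(x-a_-)}/(2\pi cx)$, and $a_+-a_-=4\sqrt c$. Hence
\[
 \sqrt{\kappa_\pm(t)}\sim c^{1/4}\Bigl(\frac{3\pi a_\pm t}2\Bigr)^{1/3},\qquad
 \Lambda_\pm=2c^{1/4}\Omega\sqrt{(w_1-a_\pm)(w_2-a_\pm)}.
\]
Since $a_-<a_+<w_1$, the upper edge gives the minimum in \eqref{eq:Psi} for small $t$. With $C_I$ as in \eqref{eq:CI},
\begin{equation}\label{eq:PsiMP}
 \Psi(t)=\frac{\pi\Lambda_+}{\sqrt{\kappa_+(t)}}\sim C_I\,(2/t)^{1/3}.
\end{equation}
We also use the formula \cite[Proposition~8.1]{Shmalo}
\begin{equation}\label{eq:dsc}
 d(z)=\frac2{z^2-1-c+\sqrt{(z^2-a_-)(z^2-a_+)}}=S_\semi(z^2),
\end{equation}
where $\semi$ is the semicircle law on $[a_-,a_+]$.

\subsection{Outlier values}
The outlier equation sees only the product of the left and right resolvents. By \eqref{eq:dsc}, the left frame can supply the whole product, so that the right frame uses none of the scarce singular values.

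\begin{proof}[Proof of Theorem~\ref{thm:values}: construction and overlaps]
Apply Theorem~\ref{thm:packing} with $q=r$ and $\tau=\semi$. Define $u_i$ as in \eqref{eq:frames} and take $v_i:=f_i^0$. Then $XV=0$, and so
\[
 (X+U\Gamma V^*)(X+U\Gamma V^*)^*=XX^*+U\Gamma\Gamma^*U^*.
\]
For $w>\lambda_1$, conjugate by $(w-XX^*)^{-1/2}$. This shows that the number of eigenvalues of this matrix above $w$ equals the number of eigenvalues of $\Gamma^*A(w)\Gamma$ above one, where
\[
 A(w):=U^*(w-XX^*)^{-1}U=\operatorname{diag}(S_{\nu_i}(w)).
\]
By Lemma~\ref{lem:transfer}(b), on a real neighborhood of $K$,
\[
 (1-\eta_n)S_\semi(w)\Id_r\le A(w)\le(1+\eta_n)S_\semi(w)\Id_r,\qquad
 \eta_n:=Ce^{-s^2(L'/L)\Psi(r/n)}.
\]
By the min--max principle, the $i$th eigenvalue of $\Gamma^*A(w)\Gamma$ lies within the factors $1\pm\eta_n$ of $\sigma_i(\Gamma)^2S_\semi(w)$.

Suppose that $\sigma_i(\Gamma)\in\rho^{-1}(I)$, and put $w_*:=\rho(\sigma_i(\Gamma))^2$. Then $\sigma_i(\Gamma)^2S_\semi(w_*)=1$. Near $K$, the derivative of $\log S_\semi$ is bounded above by a negative constant. The $i$th eigenvalue is therefore above one at $w_*-C'\eta_n$ and below one at $w_*+C'\eta_n$, with $C'$ independent of $\Gamma$. It follows that
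\[
 |\sigma_i(X+U\Gamma V^*)^2-w_*|\le C'\eta_n.
\]
Letting $s\uparrow1$ and $L'\uparrow L$ slowly with $n$ gives frames with error at most $e^{-(1-o(1))\Psi(r/n)}$.

For the signal $\theta u_1v_1^*$, the vector $\widehat u$ is proportional to $(w-XX^*)^{-1}u_1$, where $w\to\rho(\theta)^2$ is the squared outlier. Its squared overlap with $u_1$ is $-S_{\nu_1}(w)^2/S_{\nu_1}'(w)$. The matched moments give $\nu_1\to\semi$ weakly. Differentiating the identity $w=1/S_\semi+1+c+cS_\semi$ gives $-S_\semi^2/S_\semi'=1-cS_\semi^2$. Since $S_\semi(\rho(\theta)^2)=\theta^{-2}$, this proves \eqref{eq:overlap}.
\end{proof}

To show that no other division of the product does better, we take logarithms. This turns a product of two Stieltjes transforms into a single one.

\begin{proof}[Proof of Theorem~\ref{thm:values}: lower bound on the error]
Consider any frames whose value errors $\delta$ tend to zero along a subsequence. It suffices to prove $\log(1/\delta)\le(1+o(1))\Psi(r/n)$ along it.

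Choose unit vectors $u\in\operatorname{ran}U$ and $v\in\operatorname{ran}V$ orthogonal to the top $r-1$ left and right singular vectors of $X$, respectively. Let $\nu$ and $\widetilde\nu$ be their spectral measures for $XX^*$ and $X^*X$. These are supported in $[\lambda_n,\lambda_r]$ and $\{0\}\cup[\lambda_n,\lambda_r]$. Set
\[
 f(w):=wS_\nu(w)S_{\widetilde\nu}(w),\qquad g(z):=u^*(z^2-XX^*)^{-1}Xv.
\]

\emph{Step 1: the product is accurate.}
Fix $z\in I$, put $\theta:=d(z)^{-1/2}$, and let $\zeta\in\F$ have modulus one. The top singular value $z'$ of $X+\zeta\theta uv^*$ is within $\delta$ of $z$. The $2\times2$ determinant equation \cite[Lemma~4.3]{Shmalo} reads
\[
 1-2\theta\operatorname{Re}\bigl(\bar\zeta g(z')\bigr)+\theta^2|g(z')|^2-\theta^2f(z'^2)=0.
\]
All terms are uniformly Lipschitz near $I$, so at $z$ the left side is $O(\delta)$. Comparing $\zeta$ with $-\zeta$, for every $\zeta$, gives $g(z)=O(\delta)$. By \eqref{eq:dsc},
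\begin{equation}\label{eq:product}
 \max_K|f-S_\semi|\le C\delta.
\end{equation}

\emph{Step 2: logarithms.}
Fix $a\in(0,a_-)$. For large $n$ we have $\lambda_n>a$, and $(w-a)f=F_1F_2$, where
\[
 F_1(w):=(w-a)S_\nu(w)=1+\int\frac{x-a}{w-x}\,\nu(\mathrm dx),\qquad
 F_2(w):=1+\int\frac{x}{w-x}\,\widetilde\nu(\mathrm dx).
\]
The functions $f=S_\nu F_2$ are holomorphic off $[\lambda_n,\lambda_r]$. They are eventually bounded, uniformly in $n$, on each compact subset of $\C\setminus[a_-,a_+]$. By \eqref{eq:product} and Vitali's theorem, $f(a)\to S_\semi(a)<0$. Since $S_\nu(a)<0$, we get $F_2(a)>0$ for large $n$. The function $F_2$ is nonincreasing on $(-\infty,a]$, so it is positive there.

Thus $F_1$ and $F_2$ are both positive on $\R\setminus[a,\lambda_r]$, and both are $1+O(1/w)$ at infinity. Each is either identically one or maps the upper half-plane into the lower half-plane. The Nevanlinna representation of their principal logarithms gives
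\[
 \log F_1+\log F_2=S_\xi
\]
for a finite positive measure $\xi$ on $[a,\lambda_r]$.

In the same way, $\log((w-a)S_\semi(w))=S_{\xi_0}(w)$ for a finite positive measure $\xi_0$ on $[a,a_+]$. On $(a_-,a_+)$ its density is
\[
 \frac1\pi\bigl|\arg S_\semi(x+\ii0)\bigr|=\frac1\pi\arccos\frac{x-1-c}{2\sqrt c},
\]
which is asymptotic to a positive multiple of $(a_+-x)^{1/2}$ at $a_+$. By \eqref{eq:product}, $\max_K|S_\xi-S_{\xi_0}|\le C\delta$.

Apply Proposition~\ref{prop:window} with $[a,a_+]$ in place of $[a_-,a_+]$, with $\tau_1=\tau_2=\xi_0$, and with $\kappa=a_+-\lambda_r\sim\kappa_+(r/n)$. It gives
\[
 \log(1/\delta)\le(\pi+o(1))\,\Lambda_+(a)/\sqrt{\kappa_+(r/n)},
\]
where $\Lambda_+(a)$ is the constant for the enlarged interval. As $a\uparrow a_-$ we have $\Lambda_+(a)\to\Lambda_+$, and \eqref{eq:PsiMP} completes the proof.
\end{proof}

\subsection{Verification for independent entries}

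\begin{proof}[Proof of Theorem~\ref{thm:iid}]
(a) We use the following consequence of \cite[Theorem~2.10]{BEKYY}, valid when all moments are finite and $n/m\to c\in(0,1)$. For all $\eta,D>0$ and large $n$, with probability at least $1-n^{-D}$, every $\lambda_k$ is within $n^{-2/3+\eta}$ of the corresponding quantile of $\mathrm{MP}_{n/m}$.

These quantiles differ from those of $\mathrm{MP}_c$ by $O(1/n)$. Take $\eta=\alpha_0/3$, so that $n^{-2/3+\eta}=o((r/n)^{2/3})$. By the Borel--Cantelli lemma, Assumption~\ref{ass} holds almost surely. Now apply Theorems~\ref{thm:law} and~\ref{thm:values} with \eqref{eq:PsiMP}.

(b) With a finite fourth moment, almost surely the empirical law converges to $\mathrm{MP}_c$, $\lambda_1\to a_+$, and $\lambda_n\to a_-$ \cite[Chapters~3 and~5]{BS}. The quantile function is continuous, so $\max_k|\lambda_k-\gamma_k|\to0$. Fix such a realization.

If one of the double limits failed, there would be $\alpha_l\downarrow0$ and, for each $l$, arbitrarily large $n$ at which the deviation exceeds a fixed positive number. Choose such $n_l$, increasing, with $\alpha_ln_l\ge l$ and $\max_k|\lambda_k-\gamma_k|\le\alpha_l$. Assumption~\ref{ass} holds along $n_l$ with $r=\lfloor\alpha_ln_l\rfloor$. This contradicts Theorem~\ref{thm:law} or Theorem~\ref{thm:values}. The last assertion follows from monotonicity in $r$.
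\end{proof}

\appendix
\section{Dini nodes and weights}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dini}(a)]
Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_\beta$, and put $j_0:=0$. The classical expansion \cite[\S15.41]{Watson} is
\[
 B(y):=\frac{yJ_{\beta+1}(y)}{J_\beta(y)}=\sum_{k\ge1}\frac{2y^2}{j_k^2-y^2}.
\]
It shows that $B$ is nonreal when $y^2$ is nonreal, and nonpositive when $y^2\le0$. It also shows that $B'>0$ between the positive poles, with $B$ running from $0$ to $\infty$ on $(0,j_1)$ and from $-\infty$ to $\infty$ on each later interval.

The functions $J_\beta$ and $J_{\beta+1}$ have no common nonzero root. Hence
\[
 D(y):=yJ_{\beta+1}(y)-hJ_\beta(y)=J_\beta(y)(B(y)-h)
\]
has one simple zero $y_k(h)$ in each $(j_{k-1},j_k)$, and no other nonzero root with $\operatorname{Re}y\ge0$. In that half-plane the standard asymptotics give
\begin{equation}\label{eq:Dasymp}
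 D(y)=\sqrt{2y/\pi}\,\Bigl(\cos\bigl(y-\tfrac{\beta\pi}2-\tfrac{3\pi}4\bigr)+O\bigl(e^{|\operatorname{Im}y|}/|y|\bigr)\Bigr).
\end{equation}
By Rouch\'e's theorem, $y_{k+1}-y_k\to\pi$. It remains to prove \eqref{eq:capacity}.

The Bessel recurrences give $yB'=y^2-2\beta B+B^2$. With $\omega:=h^2-2\beta h$, it follows that
\[
 y_k^{2\beta+1}y_k'=P(y_k^2),\qquad P(u):=\frac{u^{\beta+1}}{u+\omega}.
\]
The Taylor series of $B$ converges on $(0,j)$, has nonnegative coefficients, and begins with $y^2/(2\beta+2)$. Therefore
\[
 y_1^2+\omega=y_1B'(y_1)\ge\frac{y_1^2}{\beta+1}>0.
\]
The sign of $P'(u)$ is that of $(\beta+1)(u+\omega)-u$. This expression is increasing in $u$, and we have just shown that it is nonnegative at $u=y_1^2$. So $P$ is nondecreasing on $[y_1^2,\infty)$, which proves \eqref{eq:capacity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dini}(b)]
Let $\mathsf H_\alpha$ denote the Hankel function of the first kind, and put $D^+(y):=y\mathsf H_{\beta+1}(y)-h\mathsf H_\beta(y)$. For $0<\eta<1-s$ set
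\[
 F_\eta(y):=F(y)\chi(\eta y)^2,\qquad \Phi(y):=F_\eta(y)\,y^{2\beta+1}\frac{D^+(y)}{D(y)}.
\]
We integrate $\Phi$ around the first quadrant, passing above the poles $y_k$ on small semicircles.

Near the origin, $\Phi=O(|y|)$. On large arcs whose radii lie midway between consecutive zeros, \eqref{eq:Dasymp} and the Hankel asymptotics give $D^+/D=O(e^{-2\operatorname{Im}y})$. The decay of $\chi$ therefore makes the contribution of these arcs tend to zero.

On the positive imaginary axis, $J_\alpha\in e^{\ii\pi\alpha/2}\R$, $\mathsf H_\alpha\in\ii e^{-\ii\pi\alpha/2}\R$, and $y^{2\beta+1}\in\ii e^{\ii\pi\beta}\R$, while $F_\eta$ is real. So $\Phi$ is real there, and its integral along that axis is purely imaginary. On the positive real axis, $\operatorname{Re}\Phi=F_\eta y^{2\beta+1}$.

Finally, the Wronskian $J_{\beta+1}\mathsf H_\beta-J_\beta\mathsf H_{\beta+1}=2\ii/(\pi y)$ gives $D^+(y_k)=-2\ii/(\pi J_\beta(y_k))$, and $D'(y_k)=J_\beta(y_k)B'(y_k)$. Taking real parts in Cauchy's theorem yields
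\[
 \int_0^\infty F_\eta(y)y^{2\beta+1}\dd y=\sum_k\pi\ii\operatorname*{Res}_{y_k}\Phi=\sum_k\varpi_kF_\eta(y_k),
 \qquad\varpi_k:=\frac{2y_k^{2\beta+1}}{J_\beta(y_k)^2B'(y_k)}>0.
\]
Let $\eta\downarrow0$, using dominated convergence on the left and Fatou's lemma on the right.
\end{proof}

\end{document}
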